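\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,enumerate}
\renewcommand{\phi}{\varphi}
\newcommand{\Log}{\mathrm{Log}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\coNP}{\mathsf{coNP}}
\newcommand{\poly}{\mathsf{poly}}
\newcommand{\F}{\mathcal{F}}

\begin{document}

\title{The Price of Additivity in Epistemic Xstit Logic with Bounded Choices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Ram\'irez Abarca and Broersen proposed an axiom system $\Lambda_n$ for epistemic Xstit logic. They state that it is complete for models with at most $n$ joint choices per moment, each being an intersection of individual choices. We show that this fails for every $n\geq2$ and every number $k\geq2$ of agents, and we determine how far it can be repaired. If the system is kept, the bound needed for completeness is $n^2$ for two agents and $(\gamma_k+o(1))n^2$ for fixed $k\geq3$, with an explicit constant $\gamma_k$. If the bound is kept, new axioms are needed. For two agents their size can be polynomial in $n$. For each fixed $k\geq3$, polynomial-size axiomatizations with the usual modal rules exist if and only if $\NP\subseteq\coNP/\poly$. This equivalence persists if we ask for soundness with bound $n$ and completeness only with bound $\lambda^kn$, where $\lambda>1$ is an absolute constant. With $2^kn$ in place of $\lambda^kn$, polynomial size is attained unconditionally.
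\end{abstract}

\section{Introduction}

In stit logic with individual agents only, it is cheap to bound the number of choices. Xu's axiom $(APC_n)$, of quadratic length, says that an agent has at most $n$ of them, and it yields a complete system (see \cite{BPX,LvB}). With operators for all coalitions and no bound on choices, Herzig \& Schwarzentruber showed in \cite{HS} that no finite axiomatization exists for three or more agents. The logic that Ram\'irez Abarca \& Broersen use in \cite{RB} to formalize \emph{ex ante}, \emph{ex interim} and \emph{ex post} knowledge and know-how lies between these two. Its only coalition operator is the one for the grand coalition, which occurs in the definition of \emph{ex post} knowledge. Their system $\Lambda_n$ includes Xu's axiom for this coalition, and their Proposition~2 states that $\Lambda_n$ is sound and complete for the \emph{additive} models with at most $n$ joint choices per moment. Additivity means that each joint choice is an intersection of individual ones.

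Their proof first gives completeness for \emph{super-additive} models, where a joint choice need only be included in such an intersection. It then makes these models additive by a construction taken from Schwarzentruber \cite{Sch} and Lorini \cite{Lor}. That construction splits every individual choice into $n$ copies, so it does not preserve the bound, and we will see that the completeness claim is false. This leaves two questions, which we answer for every fixed number $k\geq2$ of agents. (1)~For which bound is $\Lambda_n$ complete? We find the least one, exactly for $k=2$ and asymptotically for $k\geq3$. It is quadratic in $n$. (2)~Can another system of polynomial size do what $\Lambda_n$ was meant to do? For two agents it can. For three or more it can if and only if $\NP\subseteq\coNP/\poly$, an inclusion that would collapse the polynomial hierarchy \cite{Yap}. If the inclusion fails, then the ratio that polynomial-size systems must allow between their completeness bound and their soundness bound is $2^{\Theta(k)}$. The lower bound is conditional, but the equivalence shows that an unconditional one would separate $\mathsf P$ from $\NP$.

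We know of no earlier lower bound on the size of axiomatizations of finitely axiomatizable stit logics. Grossi et al.\ embed bounded group stit into a logic with reserved atoms for actions \cite{GLS}, but that logic is not closed under substitution. Chen et al.\ characterize the powers that can be represented in two-agent game frames \cite{CJA}, whereas our question is how large a representation has to be. In general modal logic, Balbiani et al.\ use games to bound from below the length of formulas that define given frame properties \cite{BFHI}, and Takahashi relates finite axiomatizability and elementarity to the circuit complexity of validity on finite frames \cite{Tak}. The idea that a hard membership problem rules out short characterizations was used by Karp \& Papadimitriou for polyhedra \cite{KP} and by Dinneen for forbidden minors \cite{Din}. We combine it with formulas in the style of Jankov and Fine (see \cite{BdRV}) and with an optimal version of the modular-sum construction of \cite{Sch,Lor}.

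Section~2 gives a counterexample and recalls the syntax and semantics. Section~3 introduces the invariant on which all our results depend. Section~4 states the results, and Appendix~A proves them.

\section{An Example Involving Two Kinds of Joint Choice}

\begin{example}\label{ex}
A staircase lamp has two switches, operated by agents $1$ and $2$. The lamp is on ($p$) exactly when the switches are in the same position. Together the agents can see to it that $p$, although neither can do so alone:
\[\chi:=[Ags]p\land\lnot[1]p\land\lnot[2]p.\]
There are four joint choices. If we identify those with the same effect on the lamp, we get a structure in which the pair has two choices and each agent has just one. This structure is super-additive, and it still satisfies $\chi$, so $\chi$ is $\Lambda_2$-consistent. However, at an additive moment with at most three joint choices, one agent has a single choice. The joint choices are then the choices of the other agent, and $\chi$ is false.
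\end{example}

Throughout, $Ags=\{1,\dots,k\}$ for a fixed $k\geq2$. Polynomials and $o(1)$ terms may depend on $k$. The language is that of \cite{RB}:
\[\phi::=p\mid\lnot\phi\mid\phi\land\phi\mid\Box\phi\mid X\phi\mid Y\phi\mid[i]\phi\mid[Ags]\phi\mid K_i\phi.\]
We write $\Diamond$ and $\langle i\rangle$ for the duals of $\Box$ and $[i]$.

\begin{definition}[Frames]
A \emph{frame} consists of a non-empty set $W$, a bijection $\sigma:W\to W$, and equivalence relations $R_\Box$, $R_{Ags}$, $R_i$, $\approx_i$ $(i\in Ags)$ on $W$ such that:
\begin{enumerate}[(F1)]
\item $R_{Ags}\subseteq R_i\subseteq R_\Box$.
\item If $w_1,\dots,w_k$ are $R_\Box$-equivalent, then $\bigcap_iR_i(w_i)\neq\emptyset$.
\item If $\sigma w\,R_\Box\,\sigma v$, then $w\,R_{Ags}\,v$.
\item If $\sigma w\approx_i\sigma v$, then $w\approx_iv$.
\item If $w\,R_\Box\,v\approx_iu$, then $w\approx_iz\,R_\Box\,u$ for some $z$.
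\end{enumerate}
The operators $X$, $Y$, $\Box$, $[Ags]$, $[i]$, $K_i$ are the boxes of $\sigma$, $\sigma^{-1}$, $R_\Box$, $R_{Ags}$, $R_i$, $\approx_i$. The classes of $R_\Box$, $R_i$ and $R_{Ags}$ are called \emph{moments}, \emph{choices of $i$} and \emph{joint choices}. A frame is \emph{additive} if $R_{Ags}=\bigcap_iR_i$, and \emph{$n$-bounded} if every moment has at most $n$ joint choices. We write $L_n$ for the set of formulas valid on all additive $n$-bounded frames.
\end{definition}

These frames are the super-additive Kripke-exstit frames of \cite{RB}, with redundant conditions left out. The additive $n$-bounded ones are its Kripke-exstit $n$-frames.

\begin{definition}[Proof system of \cite{RB}]
$\Lambda_n$ is the normal modal logic given by the $\mathbf{S5}$ axioms for $\Box$, $[i]$, $[Ags]$, $K_i$ and the following axioms:
\begin{gather*}
YXp\leftrightarrow p,\quad XYp\leftrightarrow p,\quad Xp\leftrightarrow\lnot X\lnot p,\quad Yp\leftrightarrow\lnot Y\lnot p,\\
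\Box p\to[i]p,\quad[i]p\to[Ags]p,\quad\textstyle\bigwedge_i\Diamond[i]p_i\to\Diamond\bigwedge_i[i]p_i,\\
[i]Xp\to[i]X\Box p,\quad[Ags]Xp\to[Ags]X\Box p,\\
K_iXp\to XK_ip,\quad\Diamond K_ip\to K_i\Diamond p,\\
\textstyle\bigwedge_{c\leq n}\Diamond\bigl(\bigwedge_{d<c}\lnot p_d\land[Ags]p_c\bigr)\to\bigvee_{c\leq n}p_c.
\end{gather*}
\end{definition}

\begin{remark}\label{canon}
These axioms are conjunctions of Sahlqvist formulas, and together they define the $n$-bounded frames. Hence $\Lambda_n$ is valid on those frames, and the canonical frame of every consistent normal extension of $\Lambda_n$ is $n$-bounded (see \cite{BdRV}, and \cite[Appendix~A.1]{RB} for a direct argument). We use nothing else from the completeness proof in \cite{RB}. The step that fails is the assertion in its Appendix~A.3 that the additive model built there is again $n$-bounded.
\end{remark}

\section{Tables, Weightings, and Price}

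Example~\ref{ex} suggests measuring how many joint choices it takes to make a given moment additive. We define this quantity combinatorially.

\begin{definition}[Tables]
A \emph{table} $T$ is a finite non-empty set $C$ of \emph{cells} with equivalence relations $\equiv_1,\dots,\equiv_k$ such that any $k$ classes, one of each relation, intersect. We put $|T|=|C|$. The members of $A_i=C/{\equiv_i}$ are the \emph{actions} of $i$. For a \emph{profile} $a\in\prod_iA_i$, let $\mu(a)=|a_1\cap\dots\cap a_k|$.
\end{definition}

Up to isomorphism, a table is specified by arbitrary finite non-empty sets $A_i$ and an arbitrary function $\mu$ from profiles to positive integers. A moment $M$ with finitely many joint choices has a table $T_M$. Its cells are the joint choices, and two of them are $\equiv_i$-related if they lie in the same choice of $i$.

\begin{definition}[Price]
A \emph{weighting} of $T$ assigns a positive integer $\omega_i(x)$ to each $x\in A_i$, for each $i$. It is \emph{feasible} if
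\begin{equation}\label{feas}
\prod_{j\neq i}\omega_j(a_j)\geq\mu(a)\qquad\text{for every profile $a$ and every agent $i$.}
\end{equation}
Its \emph{shape} is the tuple of totals $\Omega_i=\sum_{x\in A_i}\omega_i(x)$, and its \emph{cost} is $\prod_i\Omega_i$. The \emph{price} $\pi(T)$ is the least cost of a feasible weighting.
\end{definition}

The weight $\omega_i(x)$ is the number of copies into which $x$ is split. Condition \eqref{feas} says that once $i$ has picked a copy, the other agents still have enough combinations to reach every cell of the profile. For two agents, \eqref{feas} bounds each weight separately, so
\begin{equation}\label{two}
\pi(T)=\Bigl(\sum_{x\in A_1}\max_y\mu(x,y)\Bigr)\Bigl(\sum_{y\in A_2}\max_x\mu(x,y)\Bigr).
\end{equation}
The two-cell table of Example~\ref{ex} thus has price $4$. With three agents, $\mu(a)=2$ requires that some two of the three actions in $a$ be split, and leaves open which two. This is the source of hardness.

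\textbf{Tables as formulas.} The \emph{$m$-code} of a table with $C\subseteq\{1,\dots,m\}$ is the vector of bits $x^i_{cd}$ $(i\leq k$ and $c,d\leq m)$, where $x^i_{cd}=1$ iff $c,d\in C$ and $c\equiv_id$. Let $\bar e$ be the matching vector of formulas $e^i_{cd}:=\Diamond(p_c\land\langle i\rangle p_d)$, and let
\begin{align*}
Q_m:={}&\Box\bigvee_c\Bigl(p_c\land\bigwedge_{d\neq c}\lnot p_d\Bigr)\land\bigwedge_c\Box(p_c\to[Ags]p_c)\\
&\land\bigwedge_{i,c,d}\bigl(e^i_{cd}\to\Box(p_c\to\langle i\rangle p_d)\bigr).
\end{align*}
For a table $T$ with cells numbered $1,\dots,m$, let $\delta_T$ be the conjunction of $Q_m$, the formulas $e^i_{cd}$ with $c\equiv_id$, and the formulas $\lnot e^i_{cd}$ with $c\not\equiv_id$.

\textbf{Tables as frames.} The \emph{one-shot frame} $\F_T$ has worlds $C\times\mathbb Z$, with $\sigma(c,t)=(c,t+1)$. Its equivalence relations only link worlds with the same time $t$. For $t<0$, the relations $R_\Box$, $R_i$, $R_{Ags}$ link all such worlds, and for $t>0$ they are the identity. For $t=0$, $R_\Box$ links all worlds, $R_i$ is $\equiv_i$, and $R_{Ags}$ is the identity. Finally, ${\approx_i}=R_\Box$. Conditions (F1)--(F5) are immediate, and $\F_T$ is $|T|$-bounded.

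Lemmas~\ref{read} and~\ref{cover} in the appendix show that $\delta_T$ is satisfiable on $\F_T$, and that $\pi(T)$ is the least $N$ for which $\delta_T$ is satisfiable on an additive $N$-bounded frame.

\section{Axiomatization}

We first settle what $\Lambda_n$ achieves. Let $N_k(n)$ be the least $N$ with $L_N\subseteq\Lambda_n$. Equivalently, it is the least $N$ such that every $\Lambda_n$-consistent formula is satisfiable on an additive $N$-bounded frame.

\begin{theorem}\label{quad}
For all $k,n\geq2$ we have $N_k(n)>n$, so $\Lambda_n\neq L_n$. Moreover, $N_2(n)=n^2$, and for fixed $k\geq3$ and $n\to\infty$,
\[N_k(n)=(\gamma_k+o(1))\,n^2,\qquad\gamma_k=\frac{(k-2)^{\frac{k-2}{k-1}}\,k^{\frac k{k-1}}}{4(k-1)^2}.\]
\end{theorem}

For instance, $\gamma_3=3\sqrt3/16$, and $\gamma_k$ tends to $1/4$ as $k$ grows. Next we allow arbitrary axioms.

\begin{definition}
For a finite set $\Gamma$ of formulas, $\Log(\Gamma)$ is the least normal modal logic containing $\Gamma$, so that the rules are Modus Ponens, Substitution and Necessitation. The \emph{size} of $\Gamma$ is the total length of its members. For a real $N\geq n$, we call $\Gamma$ an \emph{$(n,N)$-axiomatization} if $L_N\subseteq\Log(\Gamma)\subseteq L_n$.
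\end{definition}

An $(n,n)$-axiomatization is thus sound and complete for the models intended in \cite{RB}. A larger $N$ weakens the demand for completeness.

\begin{theorem}\label{upper}
Fix $k\geq2$.
\begin{enumerate}[(a)]
\item For every $n$ there is an $(n,n)$-axiomatization.
\item If $k=2$, one can be computed in time polynomial in $n$.
\item An $(n,2^kn)$-axiomatization can be computed in time polynomial in $n$.
\end{enumerate}
\end{theorem}

Our main result limits any improvement of (b) and (c).

\begin{theorem}\label{main}
There is a constant $\lambda>1$ such that, for every $k\geq3$, the following are equivalent:
\begin{enumerate}[(i)]
\item $\NP\subseteq\coNP/\poly$.
\item There are $(n,n)$-axiomatizations of size polynomial in $n$.
\item There are $(n,\lambda^kn)$-axiomatizations of size polynomial in $n$.
\end{enumerate}
The same holds with $\NP=\coNP$ in (i) if the axiomatizations in (ii) and (iii) are required to be computable in time polynomial in $n$.
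\end{theorem}

The obstacle remains if choices are bounded agent by agent, as in Xu's logics.

\begin{theorem}\label{indiv}
Fix $k\geq3$. The logics of the additive frames in which each agent has at most $n$ choices per moment have axiomatizations of size polynomial in $n$ iff $\NP\subseteq\coNP/\poly$.
\end{theorem}

The proofs have four steps. First, we show that feasible weightings describe exactly the ways of making a frame additive (Appendix~\ref{A1}). Second, we turn certificates of a high price into axioms, and axioms into certificates of a high price (Appendix~\ref{A2}). Third, we show that the price is hard to approximate within $\lambda^k$ (Appendix~\ref{A3}). Last, we estimate the largest price of a table with at most $n$ cells (Appendix~\ref{A4}).

\section{Conclusion}

The logics $L_n$ intended in \cite{RB} are finitely axiomatizable, but for $n\geq2$ they are not given by $\Lambda_n$, whose completeness requires quadratically many joint choices. For two agents there is a repair of polynomial size. For three or more there is none unless $\NP\subseteq\coNP/\poly$. Time and knowledge play no part in this lower bound (Remark~\ref{robust}). It comes from combining a bound on choices with an additive grand coalition. A short and exact axiomatization remains available if one works with super-additive models, for which $\Lambda_n$ is sound and complete.

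\begin{thebibliography}{99}
\bibitem{ALMSS} Arora, S., Lund, C., Motwani, R., Sudan, M., Szegedy, M.: Proof verification and the hardness of approximation problems. J. ACM 45(3) (1998)
\bibitem{BFHI} Balbiani, P., Fern\'andez-Duque, D., Herzig, A., Iliev, P.: Frame-validity games and lower bounds on the complexity of modal axioms. arXiv:1808.05051 (2018)
\bibitem{BPX} Belnap, N., Perloff, M., Xu, M.: Facing the Future. Oxford University Press (2001)
\bibitem{BdRV} Blackburn, P., de Rijke, M., Venema, Y.: Modal Logic. Cambridge University Press (2001)
\bibitem{CJA} Chen, Z., Ju, F., \AA gotnes, T.: Representation theorems for actual and alpha powers over two-agent general concurrent game frames. arXiv:2603.04160 (2026)
\bibitem{Din} Dinneen, M.J.: Too many minor order obstructions (for parameterized lower ideals). J. Univers. Comput. Sci. 3(11) (1997)
\bibitem{GLS} Grossi, D., Lorini, E., Schwarzentruber, F.: Ceteris paribus structure in logics of game forms. In: TARK (2013). arXiv:1310.6416
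\bibitem{HS} Herzig, A., Schwarzentruber, F.: Properties of logics of individual and group agency. In: Advances in Modal Logic 7 (2008)
\bibitem{KP} Karp, R.M., Papadimitriou, C.H.: On linear characterizations of combinatorial optimization problems. SIAM J. Comput. 11(4) (1982)
\bibitem{Kha} Khachiyan, L.G.: A polynomial algorithm in linear programming. Soviet Math. Dokl. 20 (1979)
\bibitem{Lor} Lorini, E.: Temporal STIT logic and its application to normative reasoning. J. Appl. Non-Class. Log. 23(4) (2013)
\bibitem{LvB} Lyon, T., van Berkel, K.: Automating agential reasoning: proof-calculi and syntactic decidability for STIT logics. arXiv:1908.11360 (2019)
\bibitem{PY} Papadimitriou, C.H., Yannakakis, M.: Optimization, approximation, and complexity classes. J. Comput. Syst. Sci. 43(3) (1991)
\bibitem{Pol} Poljak, S.: A note on stable sets and colorings of graphs. Comment. Math. Univ. Carolin. 15 (1974)
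\bibitem{RB} Ram\'irez Abarca, A.I., Broersen, J.: Stit semantics for epistemic notions based on information disclosure in interactive settings. arXiv:1911.11086 (2019)
\bibitem{Sch} Schwarzentruber, F.: Complexity results of STIT fragments. Studia Logica 100(5) (2012)
\bibitem{Tak} Takahashi, T.: Elementary modal logics and circuit complexity. arXiv:2609.10872 (2026)
\bibitem{Yap} Yap, C.K.: Some consequences of non-uniform conditions on uniform classes. Theor. Comput. Sci. 26 (1983)
\end{thebibliography}

\appendix
\section{Proofs of Theorems \ref{quad}--\ref{indiv}}

The \emph{shape} of a moment is the tuple that lists how many choices each agent has in it. In an additive frame, the number of joint choices is the product of these numbers. For a set $S$ of $k$-tuples of positive integers, let $L(S)$ be the logic of the additive frames whose moments all have shape in $S$. A table \emph{fits} $S$ if it has a feasible weighting with shape in $S$. Let $S_n$ be the set of tuples with product at most $n$. Then $L_n=L(S_n)$, and $T$ fits $S_n$ iff $\pi(T)\leq n$.

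\subsection{Additive frames}\label{A1}

\begin{lemma}\label{read}
Let $M$ be a moment with finitely many joint choices in a model.
\begin{enumerate}[(a)]
\item Suppose that the frame is additive and that $Q_m$ is true in $M$. Then the truth values of $\bar e$ in $M$ form the $m$-code of a table that has a feasible weighting with the same shape as $M$.
\item Suppose that the joint choices of $M$ carry distinct numbers from $\{1,\dots,m\}$, and that within $M$ each $p_c$ is true exactly on the joint choice numbered $c$ (nowhere, if there is none). Then $Q_m$ is true in $M$, and $\bar e$ gives the $m$-code of $T_M$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (b), the first two conjuncts of $Q_m$ are clear. The formula $e^i_{cd}$ is true iff the joint choices $c$ and $d$ exist and lie in one choice of $i$. In that case every $p_c$-world of $M$ satisfies $\langle i\rangle p_d$.

For (a), the first two conjuncts give each joint choice a unique \emph{label} $c$ such that $p_c$ is true throughout it. Let $C$ be the set of labels that occur. For a choice $y$ of $i$, let $g_i(y)$ be the set of labels occurring in $y$. Then $e^i_{cd}$ is true iff $c,d\in g_i(y)$ for some $y$. By the third conjunct, two sets $g_i(y)$ and $g_i(y')$ that share a label are equal. So these sets are the classes of an equivalence relation $\equiv_i$ on $C$, which $\bar e$ codes. By (F2), any $g_1(y_1),\dots,g_k(y_k)$ intersect, so we have a table.

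Let $\omega_i(x)$ be the number of choices $y$ with $g_i(y)=x$. This weighting has the shape of $M$. Fix a profile $a$, an agent $i$, and a choice $y_i$ with $g_i(y_i)=a_i$. Each $c\in\bigcap_ja_j$ labels some joint choice inside $y_i$, which by additivity has the form $y_1\cap\dots\cap y_k$. For every $j$ we have $c\in g_j(y_j)\cap a_j$, and hence $g_j(y_j)=a_j$. There are only $\prod_{j\neq i}\omega_j(a_j)$ such joint choices, and each has one label. This proves \eqref{feas}.\qed
\end{proof}

\begin{lemma}\label{split}
Let $\omega$ be a feasible weighting of $T$. Put $B_i=\{(x,r):x\in A_i,\ 0\leq r<\omega_i(x)\}$ and $B=\prod_iB_i$. There is a map $o:B\to C$ such that, for every $i$ and every $(x,r)\in B_i$,
\[\{o(b):b_i=(x,r)\}=x.\]
In particular, $o$ is onto.
\end{lemma}

\begin{proof}
Fix a profile $a$, put $u_j=\omega_j(a_j)$, and let $i_0$ be an agent with $u_{i_0}$ largest. For $0\leq r_j<u_j$, consider the map
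\[(r_1,\dots,r_k)\mapsto\bigl((r_j+r_{i_0})\bmod u_j\bigr)_{j\neq i_0}\in\prod_{j\neq i_0}\mathbb Z_{u_j}.\]
It is onto even when one argument $r_i$ is fixed. This is clear for $i=i_0$. For $i\neq i_0$, we use $r_{i_0}$ to set component $i$, which is possible since $u_{i_0}\geq u_i$, and then use each remaining $r_j$ to set component $j$. By \eqref{feas} we can compose this map with a surjection onto $\bigcap_ja_j$. The composite defines $o$ on the tuples $((a_1,r_1),\dots,(a_k,r_k))$. The claim follows because $x$ is the union of the sets $\bigcap_ja_j$ with $a_i=x$.\qed
\end{proof}

\begin{lemma}\label{cover}
Let $\F$ be a frame in which every moment has finitely many joint choices and a table that fits $S$. Then $\F$ is a bounded morphic image of an additive frame whose moments all have shape in $S$. Hence $L(S)$ is valid on $\F$.
\end{lemma}

\begin{proof}
For each moment $M$, choose a feasible weighting of $T_M$ with shape in $S$, and take $B_i^M$, $B^M$ and $o$ from Lemma~\ref{split}. Write $M(w)$ for the moment of $w$. Let $W'$ consist of the pairs $(w,f)$ with $f=(f_t)_{t\in\mathbb Z}$, where $f_t\in B^{M(\sigma^tw)}$ and $\sigma^tw\in o(f_t)$ for all $t$. Every $w$ occurs in such a pair, since the maps $o$ are onto. Put $\sigma'(w,f)=(\sigma w,(f_{t+1})_t)$, which is a bijection. Relate $(w,f)$ and $(v,g)$
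\begin{itemize}
\item by $R'_\Box$ iff $wR_\Box v$ and $f_t=g_t$ for all $t<0$;
\item by $R'_i$ iff they are $R'_\Box$-related and $(f_0)_i=(g_0)_i$;
\item by $R'_{Ags}$ iff they are $R'_\Box$-related and $f_0=g_0$;
\item by $\approx'_i$ iff $w\approx_iv$.
\end{itemize}
These are equivalence relations, and we have the following lifting property.
\begin{quote}
$(*)$ If $(w,f)\in W'$, $b\in B^{M(w)}$ and $v\in o(b)$, then $(w,f)R'_\Box(v,g)$ for some $(v,g)\in W'$ with $g_0=b$.
\end{quote}
Indeed, $wR_\Box v$, so (F3) and (F1) give $\sigma^tw\,R_{Ags}\,\sigma^tv$ for all $t<0$. We may therefore take $g_t=f_t$ for $t<0$, and any $g_t$ with $\sigma^tv\in o(g_t)$ for $t>0$.

Condition (F1) and additivity hold by definition. By $(*)$, every $b\in B^{M(w)}$ occurs as a $0$-th entry in the moment of $(w,f)$. This gives (F2), and shows that this moment has shape $(|B_i^{M(w)}|)_i\in S$. If $\sigma'(w,f)\,R'_\Box\,\sigma'(v,g)$, then $wR_\Box v$ and $f_t=g_t$ for all $t\leq0$, which gives (F3). Condition (F4) is inherited from $\F$. For (F5), let $(w,f)R'_\Box(v,g)\approx'_i(u,h)$. Take $z$ with $w\approx_izR_\Box u$, and use $(*)$ to lift $z$ into the moment of $(u,h)$.

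The projection $(w,f)\mapsto w$ is onto and commutes with the shifts. It preserves all the relations, where for $R_i$ we use Lemma~\ref{split}. The back condition for $\approx_i$ follows from surjectivity. For $R_\Box$, $R_i$ and $R_{Ags}$, apply $(*)$ to a tuple $b$ with $v\in o(b)$. If $wR_iv$, Lemma~\ref{split} lets us take $b_i=(f_0)_i$. If $wR_{Ags}v$, we take $b=f_0$.\qed
\end{proof}

\subsection{Axioms and certificates}\label{A2}

\begin{lemma}\label{axiom}
Let $S\subseteq S_m$ and $S'$ be sets of shapes. Let $D(\bar x,\bar z)$ be a propositional formula, with $\bar z$ disjoint from $p_1,\dots,p_m$. Suppose that, whenever $\bar x$ is set to the $m$-code of a table $T$, the formula is unsatisfiable if $T$ fits $S$ and satisfiable if $T$ does not fit $S'$. Let $\Gamma$ consist of the axioms of $\Lambda_m$ and
\[Q_m\to\lnot D(\bar e,\bar z).\]
Then $L(S')\subseteq\Log(\Gamma)\subseteq L(S)$.
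\end{lemma}

\begin{proof}
An additive frame with shapes in $S$ is $m$-bounded, so it validates $\Lambda_m$. Wherever $Q_m$ is true on it, $\bar e$ codes a table that fits $S$, by Lemma~\ref{read}(a). So $D(\bar e,\bar z)$ is false there. This gives the second inclusion.

For the first, we may assume that $\Log(\Gamma)$ is consistent. Let $M$ be a moment of its canonical model. By Remark~\ref{canon} we can number the joint choices of $M$ by distinct elements of $\{1,\dots,m\}$. For distinct joint choices $c$ and $d$, the definition of the canonical relation gives a formula $[Ags]\phi$ that is true throughout $c$ and false throughout $d$. Taking conjunctions, we get formulas $\chi_c$ that define the joint choices within $M$. Put $\chi_c=\bot$ for unused numbers.

Suppose that $T_M$ does not fit $S'$. Then $D$ has a satisfying assignment to $\bar z$ at the code of $T_M$. In the new axiom, substitute $\chi_c$ for $p_c$, and $\top$ or $\bot$ for the variables $\bar z$ according to that assignment. By Lemma~\ref{read}(b), the resulting theorem is false in $M$, which is impossible. So Lemma~\ref{cover} applies, and $L(S')$ is valid on the canonical frame. Hence $L(S')\subseteq\Log(\Gamma)$.\qed
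\end{proof}

We obtain $D$ from the Cook--Levin construction. If a property of $m$-codes is in $\NP/\poly$, there are formulas $D(\bar x,\bar z)$ of size polynomial in $m$ that are satisfiable exactly at the codes $\bar x$ with the property. If the property is in $\NP$, these formulas can be computed in time polynomial in $m$.

\begin{proof}[of Theorem~\ref{upper}]
We apply Lemma~\ref{axiom} with $m=n$ and $S=S_n$. For (a), take $S'=S_n$ and let $D$ express $\pi(T)>n$. For (b), this property is decidable in polynomial time by \eqref{two}.

For (c), let $U_a$ be the set of $u\in\{1,\dots,n\}^k$ with $\prod_{j\neq i}u_j\geq\mu(a)$ for all $i$. For $(N_1,\dots,N_k)\in S_n$, consider the following linear constraints on real variables $\omega_i(x)$ and $y_{a,u}\geq0$, for all $a$ and $i$:
\[\sum_{u\in U_a}y_{a,u}=1,\qquad\omega_i(a_i)=\sum_{u\in U_a}y_{a,u}u_i,\qquad\sum_{x\in A_i}\omega_i(x)\leq N_i.\]
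Call $T$ \emph{light} if one of these systems is solvable. For $|T|\leq n$ there are at most $n^k$ systems, each of polynomial size, so lightness is decidable in polynomial time \cite{Kha}. If $\pi(T)\leq n$, then an optimal weighting gives a solution. Conversely, in any solution the weighted inequality of arithmetic and geometric means gives
\[\prod_{j\neq i}\omega_j(a_j)\geq\prod_{u\in U_a}\Bigl(\prod_{j\neq i}u_j\Bigr)^{y_{a,u}}\geq\mu(a).\]
Since $\omega_i(x)\geq1$, rounding up at most doubles each weight. Thus a light table has price at most $2^kn$. Take $S'=S_{2^kn}$, and let $D$ express that $T$ is not light.\qed
\end{proof}

\begin{lemma}\label{test}
Suppose that $(1,\dots,1)\in S$ and $L(S')\subseteq\Log(\Gamma)\subseteq L(S)$. Let $T$ be a table of any size.
\begin{enumerate}[(a)]
\item If $T$ fits $S$, then $\Gamma$ is valid on $\F_T$.
\item If $T$ does not fit $S'$, then $\Gamma$ is not valid on $\F_T$.
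\end{enumerate}
Moreover, the set of all pairs $(T,\Gamma)$ such that $\Gamma$ is not valid on $\F_T$ is in $\NP$.
\end{lemma}

\begin{proof}
For (a), apply Lemma~\ref{split} to a feasible weighting with shape in $S$. Regard $B$ as a table in which $b\equiv_ib'$ iff $b_i=b'_i$. The frame $\F_B$ is additive and its shapes lie in $S$, so it validates $\Gamma$. By Lemma~\ref{split}, the map $(b,t)\mapsto(o(b),t)$ is a bounded morphism from $\F_B$ onto $\F_T$.

For (b), Lemma~\ref{read}(a) gives $\lnot\delta_T\in L(S')\subseteq\Log(\Gamma)$. By Lemma~\ref{read}(b), $\lnot\delta_T$ is not valid on $\F_T$. The rules preserve validity on a frame, so $\Gamma$ is not valid on $\F_T$.

Finally, let $\phi\in\Gamma$ have length $\ell$. Its truth at time $t$ depends only on the times from $t-\ell$ to $t+\ell$. These parts of $\F_T$ are isomorphic for all $t>\ell$, and also for all $t<-\ell$. To refute $\phi$, it therefore suffices to guess a world with $|t|\leq\ell+1$ and a valuation of the variables of $\phi$ on $|T|(2\ell+1)$ worlds, and to evaluate $\phi$.\qed
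\end{proof}

\subsection{Hard tables}\label{A3}

Write $\tau(G)$ for the least size of a vertex cover of a graph $G$. We use the following standard consequence of the PCP theorem and the MAX~SNP-hardness of bounded-degree vertex cover \cite{ALMSS,PY}. There are a rational $\eta\in(0,1]$ and a polynomial-time map that sends each propositional formula $\psi$ to a non-empty graph $G=(V,E)$ and an integer $0\leq s_0\leq|V|$, with the following property, where $\nu=|V|+|E|$. If $\psi$ is satisfiable, then $\tau(G)\leq s_0$. Otherwise, $\tau(G)\geq s_0+\eta\nu$. By taking disjoint copies we may assume that $\eta\nu\geq12$.

Let $H$ arise from $G$ by putting two new vertices on every edge. Then $\tau(H)=\tau(G)+|E|$ \cite{Pol}. Indeed, a cover of $G$ extends to $H$ by one new vertex per edge. Conversely, a cover of $H$ has at least one new vertex per edge, and where it has both, one of them can be traded for its old neighbour. After these trades, its old vertices cover $G$.

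The graph $H$ is tripartite: let $V_1=V$, and let $V_2$ and $V_3$ each contain one new vertex of every edge. Put $s=s_0+|E|$ and $\tau=\tau(H)$. Then $s$, $\tau$ and each $|V_j|$ are at most $\nu$, and
\begin{equation}\label{gap}
\tau\leq s\ \text{ if $\psi$ is satisfiable},\qquad\tau\geq s+\eta\nu\ \text{ otherwise.}
\end{equation}

\begin{lemma}\label{hard}
There is a constant $\lambda>1$ with the following property. For every $k\geq3$, one can compute from $\psi$, in polynomial time, a table $T$ and an integer $n$ written in unary, such that $\pi(T)\leq n$ if $\psi$ is satisfiable and $\pi(T)>\lambda^kn$ otherwise.
\end{lemma}

\begin{proof}
Put $\beta=\lceil16/\eta\rceil$, $q=\beta\nu$, $u=s+3$, $l=\lfloor k/3\rfloor$, and
\[n_0=q^3+q^2u+qu^2,\qquad n=n_0^{\,l}.\]
Since $u\leq2\nu\leq q/8$, we have $n_0<2q^3$.

Form $l$ disjoint \emph{teams} of three agents. The $j$-th member of each team has $q$ actions: the vertices in $V_j$, a special action $\star$, and dummy actions. Each remaining agent has one action. A triple of actions of a team is \emph{hit} if two of them are adjacent vertices of $H$. Let $h(a)$ be the number of teams whose triple in the profile $a$ is hit, and define
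\[\mu(a)=\begin{cases}2^{h(a)}&\text{if some member of the first team plays $\star$ in $a$,}\\1&\text{otherwise.}\end{cases}\]
This table has at most $(2q^3)^l$ cells.

\emph{Suppose that $\psi$ is satisfiable.} In every team, give weight $2$ to the actions $\star$ and to the vertices of a least cover of $H$. Give weight $1$ to all other actions. A profile $a$ containing $\star$ has at least $h(a)+1$ entries of weight $2$, so \eqref{feas} holds. The three totals of a team sum to at most $3q+u$, so their product is at most $(q+u/3)^3\leq n_0$. Hence $\pi(T)\leq n$.

\emph{Suppose that $\psi$ is unsatisfiable,} and let $\omega$ be feasible. One team might use large weights to compensate for small weights in another. We measure this by the following numbers.
\begin{itemize}
\item $\rho_0$ is the product of the weights of the agents outside the teams.
\item $\rho_1$ is the minimum, over pairs of actions of two distinct members of the first team, of the product of their weights, halved if they are adjacent vertices.
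\item For $2\leq g\leq l$, $\rho_g$ is the minimum, over triples of team $g$, of the product of their weights, halved if the triple is hit.
\end{itemize}
Form a profile from the minimizers, letting the remaining member of the first team play $\star$. Condition \eqref{feas} for that member says that
\begin{equation}\label{rho}
\rho_0\rho_1\cdots\rho_l\geq1.
\end{equation}
Let $\kappa_g$ be the product of the three totals of team $g$. We claim that
\begin{equation}\label{team}
\kappa_g\geq(q^3+q^2\tau)\sqrt{\rho_g}.
\end{equation}
Expanding $\kappa_g$ as a sum over the $q^3$ triples gives $\kappa_g\geq q^3\max(1,\rho_g)$. Also, $2\rho_g$ is a positive integer. We have three cases.
\begin{itemize}
\item If $\rho_g\neq1$, then $\max(1,\rho_g)/\sqrt{\rho_g}\geq\sqrt{3/2}>17/16\geq1+\tau/q$.
\item If $\rho_g=1$ and some member of the team has no action of weight $1$, then $\kappa_g\geq2q^3$.
\item Otherwise $\rho_g=1$ and every member has an action of weight $1$. An edge with both ends of weight $1$ would give $\rho_g=1/2$. So the vertices of weight at least $2$ cover $H$. The totals are then $q+d_1$, $q+d_2$, $q+d_3$ with $d_j\geq0$ and $d_1+d_2+d_3\geq\tau$, and $\kappa_g\geq q^3+q^2\tau$.
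\end{itemize}
This proves \eqref{team}. By \eqref{rho}, \eqref{team} and $\rho_0\geq\sqrt{\rho_0}$, the cost $\rho_0\kappa_1\cdots\kappa_l$ is at least $(q^3+q^2\tau)^l$.

Now $3\leq\eta\nu/4$ and $u^2/q\leq4\nu/\beta\leq\eta\nu/4$. With $\varepsilon=\eta/(4\beta)$, \eqref{gap} gives
\[q^3+q^2\tau\geq n_0+q^2\bigl(\eta\nu-3-u^2/q\bigr)\geq n_0+\frac{\eta q^3}{2\beta}>(1+\varepsilon)n_0.\]
Hence $\pi(T)>(1+\varepsilon)^ln$. Since $l\geq k/5$, we can take $\lambda=(1+\varepsilon)^{1/5}$.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{main}]
Statement (i) is equivalent to $\coNP\subseteq\NP/\poly$. The property $\pi(T)>n$ of $n$-codes is in $\coNP$, since a feasible weighting of cost at most $n$ refutes it. Under (i) it is therefore in $\NP/\poly$, and Lemma~\ref{axiom} with $m=n$ and $S=S'=S_n$ gives (ii). Clearly (ii) implies (iii).

Let $(\Gamma_n)$ be as in (iii). Given $\psi$, compute $T$ and $n$ by Lemma~\ref{hard}. By Lemma~\ref{test}, $\psi$ is unsatisfiable iff $\Gamma_n$ is not valid on $\F_T$, and this can be verified in nondeterministic polynomial time once $\Gamma_n$ is given. As $n$ is polynomially bounded in the length of $\psi$, all the sets $\Gamma_n$ needed for one input length fit into polynomial advice. So $\coNP\subseteq\NP/\poly$.

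If $\NP=\coNP$, the formulas $D$ in the first paragraph are computable in polynomial time. Conversely, if the sets $\Gamma_n$ are so computable, no advice is needed and $\NP=\coNP$.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{indiv}]
Let $S=S'=\{1,\dots,n\}^k$. Fitting $S$ is an $\NP$ property, so the direction from right to left follows from Lemma~\ref{axiom} with $m=n^k$.

For the converse, let $H$ have $r$ vertices and put $n=r+s+2$. Let $H^*$ consist of three disjoint copies of $H$, with the parts rotated so that each part of $H^*$ contains one copy of each of $V_1$, $V_2$, $V_3$. For $j\leq3$, the actions of agent $j$ are $\star$ and the $r$ vertices in the $j$-th part of $H^*$. Every other agent has $n$ actions. Let $\mu(a)=2$ if $a_1,a_2,a_3$ are $\star$ and two adjacent vertices, in some order, and let $\mu(a)=1$ otherwise.

If $\tau\leq s$, give weight $2$ to the actions $\star$ and to the three copies of a least cover, and weight $1$ to all other actions. This shows that the table fits $S$. Conversely, in a feasible weighting with shape in $S$, the agents $j>3$ have only weights $1$. By \eqref{feas} for the agent playing $\star$, the vertices of weight at least $2$ cover $H^*$. Each part has at most $n-(r+1)=s+1$ of them, so $3\tau\leq3(s+1)$. By \eqref{gap} and $\eta\nu\geq12$, the table thus fits $S$ iff $\psi$ is satisfiable. We conclude by Lemma~\ref{test} as before.\qed
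\end{proof}

\begin{remark}\label{robust}
The lower bounds use only three properties of a proof system. Its axioms are valid on the additive one-shot frames $\F_B$ that respect the soundness bound. It derives $\lnot\delta_T$ whenever $T$ does not fit the completeness bound. Its rules preserve validity on each $\F_T$. Now $\delta_T$ contains only $\Box$, $[i]$ and $[Ags]$, and Lemma~\ref{read}(a) uses only (F1), (F2) and additivity. Also, $\F_B$ is the frame of situations of a tree that branches at a single moment. The lower bounds of Theorems~\ref{main} and~\ref{indiv} therefore also hold for the branching discrete-time frames of \cite{RB} with the corresponding bounds on choices, and for the language without $X$, $Y$ and $K_i$.
\end{remark}

\subsection{Tables of largest price}\label{A4}

\begin{proof}[of Theorem~\ref{quad}]
We first show that
\[N_k(n)=\max\{\pi(T):|T|\leq n\}.\]
If $N$ is this maximum, then Remark~\ref{canon} and Lemma~\ref{cover} show that $L_N$ is valid on the canonical frame of $\Lambda_n$. So $L_N\subseteq\Lambda_n$. If $|T|\leq n$ and $N<\pi(T)$, then $\lnot\delta_T\in L_N$ by Lemma~\ref{read}(a). But $\F_T$ validates $\Lambda_n$ and refutes $\lnot\delta_T$, so $L_N\not\subseteq\Lambda_n$.

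Multiplying the $k$ inequalities \eqref{feas} of a profile gives
\begin{equation}\label{prod}
\prod_i\omega_i(a_i)\geq\mu(a)^{k/(k-1)}.
\end{equation}
The table with one profile and $n$ cells therefore shows that $N_k(n)\geq n^{k/(k-1)}>n$. For $k=2$, each factor in \eqref{two} is at most $|T|$, so $N_2(n)=n^2$.

Let $k\geq3$, and define $f(t)=t^{(k-2)/(k-1)}(1-t)^{k/(k-1)}$ on $[0,1]$. The maximum of $f$ is $\gamma_k$, attained at $t_0=(k-2)/(2k-2)$. In particular, $\gamma_k\geq f(1/2)=1/4$.

\emph{Lower bound.} Let $n$ be large, $c=\lfloor(t_0n)^{1/k}\rfloor$ and $m=\lfloor(1-t_0)n/c\rfloor$. Give each agent the actions $1,\dots,c$. Let $\mu(x,\dots,x)=m$, and let $\mu=1$ elsewhere. The table has at most $c^k+cm\leq n$ cells. By H\"older's inequality and \eqref{prod}, every feasible weighting has cost
\[\prod_i\sum_x\omega_i(x)\geq\Bigl(\sum_x\prod_i\omega_i(x)^{1/k}\Bigr)^k\geq c^km^{k/(k-1)}=(f(t_0)+o(1))n^2.\]

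\emph{Upper bound.} Let $|T|\leq n$. All $o(1)$ terms below are uniform in $T$. Put $c_i=|A_i|$, and order the agents so that $c_1$ is largest. Define
\[r=k-1,\quad t=\frac{c_1\cdots c_k}n,\quad\theta=(1-t)^{1/r},\quad Z_i=c_i^{1-1/r}n^{1/r},\quad h=\lceil\log_2n\rceil.\]
Let $d_i(x)=\max\{\mu(a)-1:a_i=x\}$. Then $\sum_xd_i(x)\leq(1-t)n$, so concavity gives $\sum_xd_i(x)^{1/r}\leq\theta Z_i$. Consider the weighting
\[\omega_1(x)=\begin{cases}1&\text{if }d_1(x)<h,\\\lfloor d_1(x)^{1/r}\rfloor+1&\text{otherwise,}\end{cases}\qquad\omega_i(x)=\lfloor d_i(x)^{1/r}\rfloor+h\quad(i\geq2).\]
If $d_1(a_1)<h$, then $\mu(a)\leq h$, and any $k-1$ agents include one whose weights are all at least $h$. Otherwise $\omega_i(a_i)^r\geq d_i(a_i)+1\geq\mu(a)$ for every $i$. So $\omega$ is feasible.

For $i\geq2$ we have $c_i\leq\sqrt n$, so $hc_i/Z_i=h(c_i/n)^{1/r}=o(1)$. Hence $\Omega_i\leq(\theta+o(1))Z_i$. For agent $1$ there are two cases.
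\begin{itemize}
\item (Case $c_1\leq nh^{-1/4}$) Here $c_1/Z_1=o(1)$, so also $\Omega_1\leq(\theta+o(1))Z_1$. Since $\prod_iZ_i=t^{(k-2)/(k-1)}n^2$, the cost is at most $(f(t)+o(1))n^2$.
\item (Case $c_1>nh^{-1/4}$) For $d\geq h$ we have $d^{1/r}\leq dh^{-1/2}$. So $\Omega_1\leq c_1+nh^{-1/2}=(1+o(1))c_1$. Since $c_1\prod_{i\geq2}Z_i\leq tn^2$, the cost is at most $(t(1-t)+o(1))n^2\leq(1/4+o(1))n^2$.
\end{itemize}
In both cases $\pi(T)\leq(\gamma_k+o(1))n^2$.\qed
\end{proof}

\end{document}
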